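\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{test}{Test Procedure}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Io}{\mathcal I_0}
\newcommand{\bPhi}{\bar\Phi}

\title{\textbf{Asymptotically Exact Multiple Testing of Sparse Normal Means under Unknown, Nondegenerate Correlations below One Half}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The adjusted Bonferroni and Sidak procedures attain their nominal familywise error rate (FWER) in the limit when correlations decay faster than the reciprocal of the logarithm of the lag. We show that a data-driven cutoff needs no decay at all. Suppose that the correlations among $n$ Normal statistics are at most $\gamma<1/2$, with $n^{o(1)}$ exceptions per row, and that the smallest eigenvalue of the correlation matrix is at least $\sigma^2>0$. Only $\gamma$ and $\sigma$ are known, and one vector is observed. If at most $n^\theta$ nulls are false, for a small $\theta(\gamma,\sigma)>0$, our cutoff makes the number of false rejections asymptotically Poisson with a prescribed mean. The FWER and the $k$-FWER are therefore asymptotically exact. The constant $1/2$ is sharp for both-sided tests: for every $\gamma>1/2$ and $\theta>0$, no cutoff has this property. For correlation matrices with smallest eigenvalue at least $1-\gamma$, the best possible sparsity exponent is $1-\Theta(\gamma)$ as $\gamma\to0$.
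\end{abstract}

\section{Introduction}

A multiple testing procedure calibrated for independent statistics can be very conservative when the statistics are correlated. \citet{DD} identify a setting in which nothing is lost in the limit. If Normal statistics at lag $\ell$ have correlation $o(1/\log\ell)$, all correlations are bounded away from $\pm1$, and almost all nulls are true, then the adjusted Bonferroni and Sidak procedures have limiting familywise error rate (FWER) equal to $\alpha$. This decay rate goes back to \citet{Berman}, and the classical limit law for the maximum changes when the correlations are of order $1/\log\ell$ \citep{MY}. When they are bounded below by a positive constant, the FWER of the Bonferroni method tends to zero \citep{DB}.

Exactness can be restored if more is known about the dependence. With a known correlation matrix, or with replicates to resample, one can use the distribution of the maximum \citep{WY}. \citet{DDeq} give an asymptotically exact procedure for equicorrelated statistics. \citet{McCormick} shows that standardizing by the sample mean and variance restores the Gumbel limit for stationary sequences with $n^{-1}\log n\sum_{k\le n}|r_k-r_n|\to0$. Other specific forms of strong dependence are studied by \citet{HJPQ} and \citet{LM}.

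For an unstructured and unknown correlation matrix, \citet{Efron} proposed learning the realized distribution of the null statistics from the observed vector. \citet{SS} and \citet{KKP} pursue this with Hermite expansions, and \citet{JC} and \citet{KG} estimate a Normal null with unknown location and scale. FWER calibration asks for much greater accuracy than is needed in the bulk. The realized null tail must be estimated with error $o(1/n)$, at a level where false nulls may outnumber true ones by a power of $n$.

This work determines how large the correlations may be for this to remain possible. Assume that the smallest eigenvalue of the correlation matrix is bounded away from zero and that the number of false nulls is at most a small power of $n$. If the long-range correlations stay below a constant $\gamma<1/2$, an explicit cutoff has asymptotically exact FWER and $k$-FWER. No decay, stationarity or low-rank structure is assumed. If $\gamma>1/2$, then in the both-sided problem no cutoff achieves this calibration, and every procedure that controls the FWER loses power at first order. To our knowledge, the earlier exactness results for a single vector all require decay or a specified structure.

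Section \ref{sec2} sets up the problem. Section \ref{sec3} gives the procedures and their error rates for one-sided tests, and Section \ref{sec4} treats power. Section \ref{sec5} covers both-sided tests, and Section \ref{sec6} shows that $1/2$ cannot be increased. Section \ref{sec7} lists what remains open. All proofs are in the appendix.

\section{Preliminaries}\label{sec2}

Write $\phi$ and $\Phi$ for the standard Normal density and distribution function, $\bPhi=1-\Phi$, and $L=\log n$. We observe one vector $X\sim N(\mu,\Sigma)$ in $\mathbb R^n$, where $\Sigma=(\rho_{ij})$ is a correlation matrix. Both $\mu$ and $\Sigma$ are unknown and may change with $n$. Until Section \ref{sec5} the hypotheses are
\[
H_{0i}:\mu_i=0\quad\text{vs}\quad H_{1i}:\mu_i>0,\qquad 1\le i\le n.
\]
Let $\Io$ index the true nulls, let $n_1=n-|\Io|$, and let $\Sigma_0$ be the block of $\Sigma$ on $\Io$. For constants $\sigma\in(0,1)$ and $\gamma\in[0,1)$, consider the conditions
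\begin{gather}
\Sigma_0\succeq\sigma^2I,\tag{C1}\label{C1}\\
\max_{i\in\Io}\#\{j\in\Io:\rho_{ij}>\gamma\}=n^{o(1)}.\tag{C2}\label{C2}
\end{gather}
Condition \eqref{C2} holds if the correlations beyond some fixed lag are at most $\gamma$. In particular, the weak dependence condition of \citet{DD} implies \eqref{C2} for every $\gamma>0$. Both conditions hold in any factor model, with any number of factors, whose independent residuals have variance at least $\sigma^2=1-\gamma$.

A \emph{cutoff rule} rejects $H_{0i}$ when $X_i>\hat t$, where $\hat t$ may depend on $X$ and on independent randomization. Put $V(t)=\#\{i\in\Io:X_i>t\}$, so that $V=V(\hat t)$ is the number of false rejections. We call the rule \emph{Poisson calibrated at $\tau$} if
\[
d_{\rm TV}\bigl(\mathcal L(V),\,\mathrm{Poisson}(\tau)\bigr)\longrightarrow0 .
\]
With $\tau=-\log(1-\alpha)$, this is how the Sidak procedure behaves under weak dependence and sparsity, and it implies $\mathrm{FWER}\to\alpha$. It also excludes trivial solutions, such as rejecting everything with probability $\alpha$.

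Under \eqref{C1}, after enlarging the probability space, we can write
\begin{equation}\label{dec}
X_i=Y_i+\sigma\varepsilon_i,\qquad i\in\Io,
\end{equation}
where $Y\sim N(0,\Sigma_0-\sigma^2I)$ is independent of the i.i.d.\ standard Normal variables $\varepsilon_i$. Define
\[
p_t(y)=\bPhi\Bigl(\frac{t-y}{\sigma}\Bigr),\qquad
\Lambda(t)=\E[V(t)\mid Y]=\sum_{i\in\Io}p_t(Y_i),\qquad
m=\E\max_{i\in\Io}X_i .
\]
The random function $\Lambda$ is the realized null tail, and it is not observed. ``With high probability'' means with probability tending to one.

\section{Main Results}\label{sec3}

Fix $\gamma\in[0,1/2)$ and put $b=1/(1-\gamma)\in[1,2)$. For $t>0$ let
\[
S=\sigma^2t^2,\qquad w_i=\frac{t-Y_i}{\sigma^2t},\qquad d(w)=\operatorname{dist}(w,[1,b]).
\]
Lowering the cutoff from $t$ to $t-x/t$ multiplies $p_t(Y_i)$ by about $e^{w_ix}$, so $w_i$ is the growth rate of the $i$th term of $\Lambda$. Our first result shows that, near the null maximum, only rates in $[1,b]$ contribute.

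\begin{theorem}\label{window}
Assume \eqref{C1}, \eqref{C2} with $\gamma<1/2$, and $n_1\le n/2$. Then $\sqrt L\le m\le\sqrt{2L}$ for large $n$. Fix $0<\zeta\le\sigma^2/144$. With high probability, simultaneously for all $t\in[(1-\zeta)m,\,2\sqrt L]$,
\begin{equation}\label{star}
\min_{i\in\Io}w_i\ge\frac14
\qquad\text{and}\qquad
\sum_{i\in\Io}p_t(Y_i)\,e^{S\,d(w_i)^2/2}\le n^{20\zeta}.
\end{equation}
\end{theorem}

This explains the role of $1/2$. Informally, a group of nulls that matters at level $t$ contributes at least about $e^x$ exceedances at level $t-x/t$. The sampling noise there is at most about $e^{bx/2}$. The group can be measured at the lower level if $b/2<1$, that is, if $\gamma<1/2$. We therefore estimate $\Lambda(t)$ by extrapolating from levels at which the true nulls greatly outnumber the false ones.

Define the constants
\[
\delta=\frac{2-b}{4},\qquad \eta=\frac6\delta,\qquad
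D=\bigl\lceil4e^{\eta(1+\delta)}\bigr\rceil,\qquad
\kappa=\frac{\sigma^2\delta^2}{300\,\eta D},
\]
and let $K=\lceil\kappa L\rceil$ and $J=DK$. For $K\le j\le J$ and $a>0$ put
\[
c_j=(-1)^{j-K}\binom{j-1}{K-1}\binom Jj e^{-2\eta j},\qquad
g_{t,a}(x)=\exp\Bigl\{\frac{a(t-x)-a^2/2}{\sigma^2}\Bigr\}\mathbf 1\{x>t-a\}.
\]
Finally, let $\mathcal T=[\sqrt L/2,\,2\sqrt L]\cap n^{-1}\mathbb Z$.

\begin{test}[Extrapolated Bonferroni]\label{proc}
Given $\tau>0$, compute
\[
\psi_t=\sum_{j=K}^Jc_j\,g_{t,\,j\eta/t},\qquad
\widehat\Lambda(t)=\sum_{i=1}^n\psi_t(X_i),\qquad t\in\mathcal T .
\]
Let $\hat t$ be the largest $t\in\mathcal T$ with $\widehat\Lambda(t)\ge\tau$, or $2\sqrt L$ if there is none. Reject $H_{0i}$ if $X_i>\hat t$.
\end{test}

The adjusted Bonferroni cutoff solves $n\bPhi(t)=\tau$. Test Procedure \ref{proc} replaces the expected count $n\bPhi(t)$ by an estimate of $\Lambda(t)$. It is not randomized, and it does not use the ordering of the hypotheses.

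\begin{theorem}\label{main}
Assume \eqref{C1} and \eqref{C2} with $\gamma<1/2$, and let $\theta=\kappa/1600$. Suppose that $n_1\le n^\theta$, and that $\tau=\tau_n\le n^\theta$ is bounded away from zero. Then Test Procedure \ref{proc} is Poisson calibrated at $\tau_n$. In particular, for $\tau=-\log(1-\alpha)$,
\[
\lim_{n\to\infty}\mathrm{FWER}=\alpha .
\]
This remains true if the statistics $X_i$, $i\notin\Io$, are replaced by arbitrary random variables, which may depend on the null statistics.
\end{theorem}

\begin{remark}
Choose $\tau_n$ so that $\Pp\{\mathrm{Poisson}(\tau_n)\ge k_n\}=\alpha$. Under the conditions of Theorem \ref{main}, the $k_n$-FWER then tends to $\alpha$ whenever $1\le k_n=o(n^\theta)$.
\end{remark}

\begin{remark}
If only \eqref{C2} is known, apply the procedure to $\sqrt{1-\sigma^2}X+\sigma\varepsilon'$, where $\varepsilon'$ is simulated standard Normal noise. This vector satisfies both conditions, so Theorem \ref{main} gives exact limiting FWER even for singular $\Sigma$. The price is randomization and a factor $\sqrt{1-\sigma^2}$ in the means.
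\end{remark}

The exponent $\theta$ in Theorem \ref{main} is very small. When the dependent part of the noise is small, a different choice of $\psi_t$ tolerates far more false nulls.

\begin{theorem}\label{dense}
Fix $\tau>0$ and $\gamma\in(0,1)$, and consider all models $X\sim N(\mu,\Sigma)$ with $\Sigma\succeq(1-\gamma)I$ and $n_1\le n^\theta$. There is an absolute constant $C$ such that the following hold.
\begin{enumerate}
\item[(i)] If $\gamma\le1/(4C)$ and $\theta\le1-C\gamma$, a nonrandomized cutoff rule is Poisson calibrated at $\tau$ along every sequence of such models.
\item[(ii)] If $\theta>1-\gamma$, no cutoff rule has this property.
\end{enumerate}
\end{theorem}

\begin{remark}
Several ingredients have precedents. Intensities that are mixtures of exponentials appear in \citet{RA}, and the abundance of near-maxima of Gaussian fields is studied by \citet{DEZ}. Our proof of the lower endpoint of $[1,b]$ uses the conditioning argument of \citet{Sidak}, applied to integrated exceedance counts as in \citet[Theorem 3.1]{Wei}. The use of binomial tails to stabilize an extrapolation is in the spirit of \citet{ET}. Theorem \ref{dense}(i) separates true from false nulls by Fourier methods, as do \citet{JC}.
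\end{remark}

\section{Power Analysis}\label{sec4}

Let $M_0=\max_{i\in\Io}X_i$, the lowest cutoff that produces no false rejection. For fixed $\alpha\in(0,1)$, let $c_\Sigma$ be the $(1-\alpha)$-quantile of $\max_{i\le n}(X_i-\mu_i)$. This is the single-step cutoff that one would use if $\Sigma$ were known. Write \textit{AnyPwr} for the probability of rejecting at least one false null.

\begin{theorem}\label{power}
Fix $\tau>0$. Under the conditions of Theorem \ref{main} or of Theorem \ref{dense}(i), the corresponding cutoff $\hat t$ has the following properties.
\begin{enumerate}
\item[(i)] $\hat t-M_0=O_{\Pp}(L^{-1/2})$.
\item[(ii)] Every random cutoff $t'$ with $V(t')=O_{\Pp}(1)$ satisfies $(\hat t-t')_+=O_{\Pp}(L^{-1/2})$, even if it depends on $\Sigma$ and $\mu$.
\item[(iii)] $(\hat t-c_\Sigma)_+=O_{\Pp}(1)$. In the Normal model, $\textit{AnyPwr}\to1$ if $\max_i\mu_i-m\to\infty$.
\end{enumerate}
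\end{theorem}

For example, under equicorrelation $\rho\in(0,\gamma]$ we have $\hat t/\sqrt{2(1-\rho)L}\to1$ in probability, whereas the Sidak cutoff is asymptotic to $\sqrt{2L}$. The procedure obtains this gain without being told that the matrix is equicorrelated.

\section{Extension to Both-sided Testing}\label{sec5}

Now let $H_{1i}:\mu_i\ne0$. Cutoff rules reject when $|X_i|>\hat t$, and $V(t)$, $M_0$ and $c_\Sigma$ are defined with absolute values. The definition of $m$ is unchanged, and $\Lambda(t)=\sum_{i\in\Io}\{p_t(Y_i)+p_t(-Y_i)\}$.

\begin{test}[Both-sided version]\label{proc2}
Define $\hat t$ as in Test Procedure \ref{proc}, using $\widehat\Lambda(t)=\sum_{i=1}^n\{\psi_t(X_i)+\psi_t(-X_i)\}$. Reject $H_{0i}$ if $|X_i|>\hat t$.
\end{test}

\begin{theorem}\label{two}
Theorems \ref{main}, \ref{dense} and \ref{power} hold for the both-sided problem under the same conditions, with Test Procedure \ref{proc2} in place of Test Procedure \ref{proc} and $\max_i|\mu_i|$ in place of $\max_i\mu_i$.
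\end{theorem}

\section{Sharpness of the Constant One Half}\label{sec6}

Let $\mathcal P_n(\gamma,\theta)$ consist of the models $N(\mu,\Sigma)$ with
\[
0\le\rho_{ij}\le\gamma\quad(i\ne j),\qquad \Sigma\succeq(1-\gamma)I,\qquad n_1\le n^\theta .
\]
These satisfy \eqref{C1} and \eqref{C2}. For $0<\gamma<1/2$ and small $\theta>0$, the preceding results therefore apply along every sequence of such models.

\begin{theorem}\label{lower}
Consider the both-sided problem, with $\gamma\in(1/2,1)$, $\theta>0$ and $\alpha\in(0,1)$. All sequences below are taken from $\mathcal P_n(\gamma,\theta)$.
\begin{enumerate}
\item[(i)] If a cutoff rule has $V=O_{\Pp}(1)$ along every sequence, then its FWER tends to zero along some sequence. In particular, no cutoff rule is Poisson calibrated at a fixed $\tau>0$ along every sequence.
\item[(ii)] There is $c=c(\gamma,\theta)>0$ with the following property. Take any multiple testing procedure, possibly randomized, with $\limsup\mathrm{FWER}\le\alpha$ along every sequence. Then along some sequence with $n_1\to\infty$, with probability at least $1-\alpha-o(1)$, it fails to reject at least $cn_1$ false nulls for which $|X_i|\ge(1+c)c_\Sigma$.
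\end{enumerate}
\end{theorem}

The proof hides a small group of independent nulls among equicorrelated ones. Given the common factor, the two groups have variance ratio $1/(1-\gamma)>2$. The ratio $2$ also plays a critical role in the detection of heteroscedastic mixtures \citep{CJJ}.

\section{Concluding Remarks}\label{sec7}

For sparse Normal means with a nondegenerate correlation matrix, exact asymptotic calibration does not require weak dependence. A bound below $1/2$ on the long-range correlations suffices, and for both-sided cutoff rules no bound above $1/2$ does.

The results are asymptotic. The constants were chosen to keep the proofs short, and we make no claim about performance at practical sample sizes. Four questions remain open: the boundary case $\gamma=1/2$; the one-sided analogue of Theorem \ref{lower}; the exact value of the best sparsity exponent; and whether \eqref{C1} can be dropped without adding noise to the data.

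\appendix
\section*{Appendix}

Besides the Chernoff, Hoeffding and Bernstein inequalities, we use the following standard facts.
\begin{enumerate}
\item[(F1)] If $M$ is the maximum of a centered Gaussian vector with variances at most $v$, then $\operatorname{Var}M\le v$ and $\E e^{s(M-\E M)}\le e^{vs^2/2}$ for all real $s$ \citep{BLM}.
\item[(F2)] (Sudakov--Fernique.) If centered Gaussian vectors satisfy $\E(U_i-U_j)^2\le\E(U_i'-U_j')^2$ for all $i,j$, then $\E\max U_i\le\E\max U_i'$ \citep{AT}.
\item[(F3)] If $U$ is centered Gaussian, $\mathcal K$ is symmetric and convex, and $a$ is a fixed vector, then $\Pp(U+ya\in\mathcal K)$ is even in $y$ and nonincreasing in $|y|$ \citep{Anderson}.
\item[(F4)] A sum of independent Bernoulli$(p_i)$ variables is within total variation distance $\max_ip_i$ of the Poisson law with the same mean \citep{BH}.
\item[(F5)] The expected maximum of $N$ independent standard Normal variables is $\sqrt{2\log N}+O(1)$, uniformly in $N\ge1$. For $x\ge0$, $\bPhi(x)\le e^{-x^2/2}$ and $x\le\phi(x)/\bPhi(x)\le x+1$.
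\end{enumerate}
Unless stated otherwise, sums and maxima over $i$ range over $\Io$, and $n$ is large. By a union bound, $\max_i|Y_i|\le2\sqrt L$ with high probability. We work on this event when convenient.

\section{Proofs of the results in Section \ref{sec3}}

\subsection{Proof of Theorem \ref{window}}

By \eqref{C2} and greedy colouring, $\Io$ splits into $Q=n^{o(1)}$ classes such that distinct indices in the same class satisfy $\rho_{ij}\le\gamma$. Equivalently,
\begin{equation}\label{sep}
\E(X_i-X_j)^2\ge2/b .
\end{equation}
Some class has $n^{1-o(1)}$ elements, so (F2) and (F5) give
\begin{equation}\label{mlow}
m\ge(1-o(1))\sqrt{2(1-\gamma)L}\ge\sqrt L .
\end{equation}
The bound $m\le\sqrt{2L}$ holds for any $n$ standard Normal variables.

Define $N(y)=\#\{i:Y_i\ge y\}$ and
\[
h(w)=\max_{1\le\beta\le b}\Bigl(\beta w-\frac{\beta^2}2\Bigr)=\frac{w^2-d(w)^2}2,
\qquad
H_t(y)=\sigma^2t^2\,h\Bigl(\frac{t-y}{\sigma^2t}\Bigr).
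\]
The first two steps show that, uniformly over all $y$ with $N(y)\ge1$,
\begin{equation}\label{env}
\log N(y)\le H_m(y)+o_{\Pp}(L).
\end{equation}
For such $y$ write
\[
w=\frac{m-y}{\sigma^2m},\qquad v=\frac{\sqrt{2\log N(y)}}{\sigma m}\le\frac2\sigma .
\]
In this notation \eqref{env} reads $v^2/2\le h(w)+o_{\Pp}(1)$.

\medskip\noindent\textit{Step 1: $w\ge1$.}
Fix $\lambda\ge1$ and put $X_i^\lambda=Y_i+\lambda\sigma\varepsilon_i$. For distinct $i,j$ in one class, \eqref{sep} gives
\[
\E(X_i^\lambda-X_j^\lambda)^2=\E(X_i-X_j)^2+2\sigma^2(\lambda^2-1)
\le\{1+b\sigma^2(\lambda^2-1)\}\,\E(X_i-X_j)^2 .
\]
Apply (F2) in each class, and combine the classes using the exponential bound in (F1). This yields
\[
\E\max_iX_i^\lambda\le m+\tfrac12b\sigma^2m(\lambda^2-1)+\lambda\sqrt{2\log Q}.
\]
By (F1), $\E[\max_iX_i^\lambda\mid Y]$ differs from its mean by $O_{\Pp}(1)$. By (F5), it is at least $y+\lambda\sigma\sqrt{2\log N(y)}-O(1)$ for every $y$ with $N(y)\ge1$. Dividing by $\sigma^2m$, we obtain
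\begin{equation}\label{lam}
\lambda v\le w+\tfrac b2(\lambda^2-1)+o_{\Pp}(1),
\end{equation}
uniformly in $y$. Since $v$ is bounded, approximation by finite nets makes \eqref{lam} uniform in $\lambda\in[1,2/\sigma]$ as well.

If $v\ge b$, take $\lambda=v/b$ to get $v^2/2\le bw-b^2/2+o_{\Pp}(1)$. If $1\le v\le b$, take $\lambda=1$ to get $v^2/2\le vw-v^2/2+o_{\Pp}(1)$. If $v\le1$, then $v^2/2\le w-1/2$. In each case \eqref{env} follows.

\medskip\noindent\textit{Step 2: $w<1$.}
Put $\omega^2=1-\sigma^2$ and $y_0=\omega^2m$. The present range is $y>y_0$, and there
\[
H_m(y)=\sigma^2m^2/2-m(y-y_0).
\]
Apply \eqref{lam} with $\lambda=1$ and $y=y_0$, both to $Y$ and to $-Y$. This gives
\[
\#\{i:|Y_i|\ge y_0\}\le\exp\{\sigma^2m^2/2+o_{\Pp}(L)\}.
\]
Fix $\epsilon>0$ and let $A=n^\epsilon e^{\sigma^2m^2/2}$. It follows that $Y$ lies with high probability in the symmetric convex set
\[
\mathcal K=\Bigl\{x:\sum_i(|x_i|-y_0)_+\le A\Bigr\}.
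\]
By Gaussian regression on $Y_i$ and (F3), the function $k_i(y)=\Pp(Y\in\mathcal K\mid Y_i=y)$ is even and nonincreasing in $|y|$. Keeping only the contribution of $y_0\le|Y_i|\le y_0+1$, we find
\[
A\ge\sum_i\E\bigl[(|Y_i|-y_0)_+\,k_i(Y_i)\bigr]
\ge\phi\Bigl(\frac{y_0+1}\omega\Bigr)\sum_ik_i(y_0+1).
\]
Hence, for $y\ge y_0+1$,
\begin{align*}
\E[N(y);\,Y\in\mathcal K]&\le\bPhi(y/\omega)\sum_ik_i(y_0+1)\\
&\le\sqrt{2\pi}\,A\exp\Bigl\{-\frac{y^2-(y_0+1)^2}{2\omega^2}\Bigr\}
\le\sqrt{2\pi}\,A\,e^{-m(y-y_0-1)} .
\end{align*}
Apply Markov's inequality, with an extra factor $n^\epsilon$, at the points $y_0+j$ for $1\le j\le\lceil2\sqrt L\rceil$. Between these points, and on $[y_0,y_0+1]$, use the monotonicity of $N$. Since $e^m=n^{o(1)}$, we conclude that with high probability $N(y)\le n^{3\epsilon}e^{H_m(y)}$ for all $y\ge y_0$. As $\epsilon$ is arbitrary, \eqref{env} is proved.

\medskip\noindent\textit{Step 3: other values of $t$.}
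We have
\[
H_t(y)=t\max_{1\le\beta\le b}\beta\bigl\{(1-\sigma^2\beta/2)\,t-y\bigr\},
\]
where $1-\sigma^2\beta/2>0$. For $m\le t\le2\sqrt L$ it follows that $H_t(y)\ge(t/m)H_m(y)$. Here $1\le t/m\le2$, and \eqref{env} gives $H_m(y)\ge-o_{\Pp}(L)$ when $N(y)\ge1$. For such $y$, therefore, $H_t(y)\ge H_m(y)-o_{\Pp}(L)$.

For $|y|\le2\sqrt L$, the map $t\mapsto H_t(y)$ is $12\sqrt L$-Lipschitz on $(0,m]$. Thus $H_t(y)\ge H_m(y)-17\zeta L$ for $(1-\zeta)m\le t\le m$.

Combining the two ranges, with high probability
\begin{equation}\label{rank}
0\le\log N(Y_i)\le S\,h(w_i)+18\zeta L
\end{equation}
for all $i$ and all $t\in[(1-\zeta)m,2\sqrt L]$. In this range $S\ge\sigma^2L/2$, so $h(w_i)\ge-36\zeta/\sigma^2\ge-1/4$. Since $h(w)=w-1/2$ for $w\le1$, we obtain $w_i\ge1/4$.

Consequently $p_t(Y_i)=\bPhi(\sqrt S\,w_i)\le e^{-Sw_i^2/2}$. Using \eqref{rank} again,
\[
\sum_ip_t(Y_i)e^{Sd(w_i)^2/2}\le\sum_ie^{-Sh(w_i)}
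\le n^{18\zeta}\sum_i\frac1{N(Y_i)}\le n^{18\zeta}(1+L)\le n^{20\zeta}.
\]
This completes the proof. \qed

\subsection{From estimation to calibration}

\begin{lemma}\label{cal}
Under the conditions of Theorem \ref{window}, put $t_0=(1-\zeta)m$. Let $\tau\le n^{\zeta/20}$ be bounded away from zero. Suppose that an estimator $\widehat\Lambda$ satisfies
\begin{equation}\label{unif}
\max_{t\in\mathcal T,\ t\ge t_0}|\widehat\Lambda(t)-\Lambda(t)|\longrightarrow0\quad\text{in probability}.
\end{equation}
Then the cutoff obtained from $\widehat\Lambda$ as in Test Procedure \ref{proc} is Poisson calibrated at $\tau$.
\end{lemma}

\begin{proof}
By \eqref{star} and (F5), with high probability the following hold throughout $[t_0,2\sqrt L]$:
\begin{equation}\label{slope}
\max_ip_t(Y_i)\le n^{-\sigma^2/64},\qquad
\frac t4\le-(\log\Lambda)'(t)\le\frac{5\sqrt L}{\sigma^2}.
\end{equation}
Let $t_1=(1-\zeta/2)m$. If \eqref{slope} holds and $\Lambda(t_1)<1$, then
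\[
\Pp\{V(t_1)=0\mid Y\}=\prod_i\{1-p_{t_1}(Y_i)\}\ge e^{-2}.
\]
But $\Pp\{V(t_1)=0\}\to0$ by (F1), so $\Lambda(t_1)\ge1$ with high probability. Integrating \eqref{slope} from $t_0$ to $t_1$ gives the first of the statements
\begin{equation}\label{ends}
\Lambda(t_0)\ge n^{\zeta/12}\ \text{ with high probability},\qquad
\Lambda(\tfrac32\sqrt L)\to0\ \text{ in probability}.
\end{equation}
The second follows from $\E\Lambda(\frac32\sqrt L)\le n^{-1/8}$.

Choose a deterministic sequence $e_n\to0$, with $e_n\ge n^{-1/4}$, that bounds the error in \eqref{unif} with high probability. By \eqref{ends}, with high probability there are $Y$-measurable points $t^-<t^+$ in $[t_0,\frac32\sqrt L]$ such that
\[
\Lambda(t^-)=\tau+2e_n,\qquad\Lambda(t^+)=\tau-2e_n .
\]
At every grid point above $t^+$ we then have $\widehat\Lambda<\tau$. By \eqref{slope}, $\Lambda$ decreases by less than $e_n$ between $t^-$ and the next grid point, so $\widehat\Lambda\ge\tau$ at that grid point. Hence $t^-\le\hat t\le t^+$ with high probability.

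Since $\E[V(t^-)-V(t^+)\mid Y]=4e_n\to0$, we have $V(\hat t)=V(t^+)$ with high probability. Given $Y$, the count $V(t^+)$ is a sum of independent Bernoulli variables with total mean $\tau-2e_n$. The claim follows from (F4) and \eqref{slope}, because Poisson laws whose means differ by $2e_n$ are within total variation distance $2e_n$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Take $\zeta=\kappa/80$, so that $\theta=\zeta/20$ and the sum in \eqref{star} is at most $n^{\kappa/4}$. By Lemma \ref{cal}, it suffices to prove \eqref{unif}.

Condition on a value of $Y$ for which \eqref{star} holds, and fix $t\in[t_0,2\sqrt L]$. Since $S\ge\sigma^2L/2$ and $K\le\frac32\kappa L$, the choice of $\kappa$ gives
\begin{equation}\label{small}
K\le\eta J\le\frac{S\delta^2}{100},\qquad
\frac{j^2\eta^2}{2S}\le\frac j2\quad(j\le J).
\end{equation}
Completing the square shows that $\E g_{t,a}(y+\sigma\varepsilon_i)=e^{a(t-y)/\sigma^2}p_t(y)$. Also $0\le g_{t,a}\le e^{a^2/(2\sigma^2)}$. With $g_j=g_{t,j\eta/t}$, these become
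\begin{equation}\label{tilt}
\E[g_j(X_i)\mid Y]=e^{j\eta w_i}p_t(Y_i),\qquad 0\le g_j\le e^{j/2}.
\end{equation}

Next we bound the coefficients. We have $\binom{j-1}{K-1}\le2^j$ and $\binom Jj\le(eD)^j$ for $j\ge K$. Moreover $D\le5e^{\eta(1+\delta)}$, $1-\delta=b/2+\delta$ and $\eta\delta=6$. Therefore
\begin{equation}\label{coef}
|c_j|\le\bigl(10e^{1-\eta(1-\delta)}\bigr)^j=\bigl(10e^{-5}e^{-\eta b/2}\bigr)^j\le e^{-2j-j\eta b/2}.
\end{equation}

\medskip\noindent\textit{Bias.}
By \eqref{tilt}, $\E[\psi_t(X_i)\mid Y]=P(w_i)\,p_t(Y_i)$, where $P(w)=\sum_{j=K}^Jc_je^{j\eta w}$. For $w\le2$, the inclusion--exclusion formula for the occurrence of at least $K$ of $J$ events gives
\[
P(w)=\Pp\bigl\{\mathrm{Binomial}\bigl(J,e^{\eta(w-2)}\bigr)\ge K\bigr\}.
\]
We claim that for every real $w$,
\begin{equation}\label{approx}
|P(w)-1|\le2e^{-K}e^{Sd(w)^2/2}.
\end{equation}
There are three cases.
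\begin{itemize}
\item If $1-\delta\le w\le2$, the binomial mean is at least $4K$. The Chernoff bound gives $0\le1-P(w)\le e^{-9K/8}$.
\item If $w<1-\delta$, then $|P(w)-1|\le1$, while $Sd(w)^2/2\ge S\delta^2/2\ge K$.
\item If $w>2$, then $d(w)=w-b>4\delta$ and $w\le d(w)/\delta$. By \eqref{coef}, $|P(w)-1|\le2e^{\eta Jw}$. By \eqref{small}, $\eta Jw+K\le S\{\delta d(w)+\delta^2\}/100\le Sd(w)^2/2$.
\end{itemize}
Combining \eqref{approx} with \eqref{star},
\begin{equation}\label{bias}
\Bigl|\sum_i\E[\psi_t(X_i)\mid Y]-\Lambda(t)\Bigr|\le2e^{-K}n^{\kappa/4}\le2n^{-3\kappa/4}.
\end{equation}

\medskip\noindent\textit{False nulls.}
By \eqref{tilt} and \eqref{coef},
\begin{equation}\label{sup}
\|\psi_t\|_\infty\le\sum_{j\ge K}e^{-3j/2}\le2n^{-\kappa}.
\end{equation}
The false nulls therefore contribute at most $2n^{\theta-\kappa}\to0$ to $\widehat\Lambda(t)$ in absolute value, whatever their statistics are.

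\medskip\noindent\textit{Sampling error.}
Since $w\le b+d(w)$, \eqref{small} gives
\[
j\eta w\le j\eta b+\frac{Sd(w)^2}2+\frac{j^2\eta^2}{2S}\le j\eta b+\frac{Sd(w)^2}2+\frac j2 .
\]
By \eqref{tilt} and \eqref{star}, it follows that
\[
\sum_i\E[g_j(X_i)^2\mid Y]\le e^{j/2}\sum_ie^{j\eta w_i}p_t(Y_i)\le e^{j+j\eta b}\,n^{\kappa/4}.
\]
Minkowski's inequality and \eqref{coef} now yield
\[
\Bigl(\sum_i\E[\psi_t(X_i)^2\mid Y]\Bigr)^{1/2}\le n^{\kappa/8}\sum_{j\ge K}e^{-3j/2}\le2n^{-7\kappa/8}.
\]
The null statistics are independent given $Y$. By Bernstein's inequality and \eqref{sup}, the sum $\sum_{i\in\Io}\psi_t(X_i)$ differs from its conditional mean by more than $n^{-\kappa/2}$ with conditional probability at most $2\exp(-cn^{\kappa/2})$, for an absolute constant $c>0$.

A union bound over the $O(n\sqrt L)$ grid points, together with \eqref{bias} and the bound for the false nulls, proves \eqref{unif}. \qed

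\subsection{Proof of Theorem \ref{dense}}

\noindent\textit{Part (i).}
Put $\sigma^2=1-\gamma$. The assumption on $\Sigma$ implies \eqref{C1} and $|\rho_{ij}|\le\gamma$ for $i\ne j$. The decomposition \eqref{dec} now extends to all $n$ coordinates, with $Y\sim N(\mu,\Sigma-\sigma^2I)$.

Let $B\ge3$ be a large absolute constant, fixed below, and set
\[
C=16B,\qquad R=B\gamma\sqrt L,\qquad K'=\lfloor R\sqrt L/2\rfloor .
\]
On the complex unit disc, expand
\[
F_t(z)=p_t(R\arcsin z)=\sum_{j\ge0}f_jz^j,
\]
and define $Q_t(y)=\sum_{j\le K'}f_j\sin^j(y/R)$. This is a real trigonometric polynomial $\sum_\xi q_\xi e^{\mathrm i\xi y}$ with $|\xi|\le\sqrt L/2$ and $\sum_\xi|q_\xi|\le\sum_{j\le K'}|f_j|$. Use Test Procedure \ref{proc} with
\[
\psi_t(x)=\sum_\xi q_\xi\,e^{\sigma^2\xi^2/2}e^{\mathrm i\xi x},
\]
so that $\E[\psi_t(X_i)\mid Y]=Q_t(Y_i)$ for every $i\le n$.

We verify \eqref{unif} with $\zeta=\gamma$, which is allowed because $\gamma\le1/(64B)$. Let $t\in[t_0,2\sqrt L]$. By \eqref{mlow}, we have $t^2/(2\sigma^2)\ge(1-3\gamma)L$. Also $2R\le t$ and $t/\sigma^2\le4\sqrt L$.

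For complex $s$ with $\operatorname{Re}s\ge0$, the identity $\bPhi(s)=\int_0^\infty\phi(s+x)\,dx$ gives $|\bPhi(s)|\le e^{-\operatorname{Re}(s^2)/2}$. Since $|\arcsin z|\le2$ on the disc,
\[
|F_t(z)|\le\exp\Bigl\{-\frac{t^2-6Rt}{2\sigma^2}\Bigr\}\le n^{-1+15B\gamma}.
\]
By Cauchy's estimate, each $|f_j|$ obeys the same bound. Hence
\[
\|Q_t\|_\infty\le(K'+1)\,n^{-1+15B\gamma},\qquad
\|\psi_t\|_\infty\le n^{1/8}(K'+1)\,n^{-1+15B\gamma}\le n^{-5/8}.
\]
Hoeffding's inequality and a union bound show that $\widehat\Lambda(t)-\sum_{i\le n}Q_t(Y_i)\to0$ in probability, uniformly over the grid points in $[t_0,2\sqrt L]$. The false nulls contribute at most $n^{1-16B\gamma}\|Q_t\|_\infty\to0$ to the last sum.

It remains to compare $Q_t(Y_i)$ with $p_t(Y_i)$ for $i\in\Io$, where $Y_i\sim N(0,\gamma)$. Put $y_1=e^{-40}R$. For $|y|\le y_1$, the remainder of the power series gives
\[
|Q_t(y)-p_t(y)|\le2n^{-1+15B\gamma}e^{-40(K'+1)}\le2n^{-1-5B\gamma}.
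\]
These terms contribute $o(1)$ in total.

For every $y$, the Chernoff bound gives $p_t(y)\le e^{-t^2/(2\sigma^2)+ty/\sigma^2}$. Therefore
\[
|Q_t(y)-p_t(y)|\le2n^{-1+16B\gamma}e^{4\sqrt L|y|}.
\]
Now $\E e^{8\sqrt L|Y_i|}\le2n^{32\gamma}$ and $\Pp(|Y_i|>y_1)\le2n^{-e^{-80}B^2\gamma/2}$. By the Cauchy--Schwarz inequality,
\[
\E\sum_{i:\,|Y_i|>y_1}\sup_t|Q_t(Y_i)-p_t(Y_i)|\le4n^{\gamma(16B+16-e^{-80}B^2/4)}.
\]
Fix $B$ so that the exponent is negative. Then \eqref{unif} holds, and Lemma \ref{cal} proves part (i).

\medskip\noindent\textit{Part (ii).}
We may assume $\theta<1$. Let $\lfloor n^\theta\rfloor$ coordinates be independent of each other and of the rest, and let the rest have common correlation $\gamma$. Compare the global null with the model in which the independent coordinates have mean $1/n$. The two laws of $X$ are within total variation distance $n^{\theta/2-1}\to0$.

Put $u=\sqrt{2L}$ and choose $r$ with $\sqrt{1-\gamma}<r<\sqrt\theta$. Under the global null, $V(ru)\to\infty$ in probability. A Poisson calibrated rule must therefore have $\hat t\ge ru$ with high probability, and the same then holds under the second model. In that model $M_0=\{\sqrt{1-\gamma}+o_{\Pp}(1)\}u$. So $V=0$ with high probability, contradicting Poisson calibration. \qed

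\section{Proofs of the results in Sections \ref{sec4} and \ref{sec5}}

\subsection{Proof of Theorem \ref{power}}

We use the proof of Lemma \ref{cal}. Let $t^*$ solve $\Lambda(t^*)=\tau$. By \eqref{slope} and \eqref{ends}, with high probability $t^*$ lies in $[t_0,2\sqrt L]$, at distance of order $\sqrt L$ from both endpoints. On this interval $-(\log\Lambda)'\ge\sqrt L/8$. Since $t^-\le\hat t\le t^+$, we get $\hat t-t^*=o_{\Pp}(L^{-1/2})$. For fixed $x>0$, with high probability,
\[
\Lambda(t^*+x/\sqrt L)\le\tau e^{-x/8},\qquad
\Lambda(t^*-x/\sqrt L)\ge\tau e^{x/8}.
\]
Apply Markov's inequality to the first bound and (F4) to the second. For each fixed $k\ge0$,
\begin{align*}
\limsup_n\Pp\{V(t^*+x/\sqrt L)\ge1\}&\le\tau e^{-x/8},\\
\limsup_n\Pp\{V(t^*-x/\sqrt L)\le k\}&\le\Pp\{\mathrm{Poisson}(\tau e^{x/8})\le k\}.
\end{align*}
Both right sides vanish as $x\to\infty$. Taking $k=0$ proves (i). If $t'\le t^*-x/\sqrt L$, then $V(t')\ge V(t^*-x/\sqrt L)$, so the second bound proves (ii).

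Finally, (F1) gives $M_0=m+O_{\Pp}(1)$ and $c_\Sigma\ge m-O(1)$. Thus $\hat t=m+O_{\Pp}(1)$. Part (iii) follows, because the statistic with the largest mean equals $\max_i\mu_i+O_{\Pp}(1)$. \qed

\subsection{Proof of Theorem \ref{two}}

The vector $-X$ has the same correlation matrix and null set as $X$, and neither proof of \eqref{unif} uses the signs of the means. Thus \eqref{star} and \eqref{unif} hold for both $X$ and $-X$. Adding the two versions gives \eqref{unif} for the both-sided $\widehat\Lambda$ and $\Lambda$.

The bounds on $(\log\Lambda)'$ in \eqref{slope} and both statements in \eqref{ends} are preserved under this addition. Given $Y$, the events $\{|X_i|>t\}$, $i\in\Io$, are independent. For $t\ge t_0$, their conditional probabilities are at most $2n^{-\sigma^2/64}$ with high probability. Also $\max_{i\in\Io}|X_i|=m+O_{\Pp}(1)$, by (F1) applied to $X$ and $-X$.

The remainder of the proof of Lemma \ref{cal}, and the proof of Theorem \ref{power}, use only these properties. The example for Theorem \ref{dense}(ii) applies without change. \qed

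\section{Proof of the result in Section \ref{sec6}}

\subsection{Proof of Theorem \ref{lower}}

Put $\sigma^2=1-\gamma<1/2$ and $u=\sqrt{2L}$. The classes increase with $\theta$, so we may assume $\theta\le\sigma^2$. Let
\[
\nu=\sigma^2+\tfrac14\theta(1-2\sigma^2)<\tfrac12,\qquad
q_n=n^{\nu-1},\qquad\pi_n=\tfrac12n^{\theta-1},
\]
and fix $r$ with $\sigma<r<\sqrt\nu$.

\medskip\noindent\textit{Two mixtures of models.}
Let $Z,\varepsilon_1,\dots,\varepsilon_n$ be independent standard Normal variables. For $a\in\{0,1\}$, define $\Pp_a$ by giving each index, independently, one of three types:
\begin{itemize}
\item with probability $\pi_n$, a false null $X_i=\mu_i+\varepsilon_i$, with $\mu_i$ uniform on $[-2u,2u]$;
\item with probability $aq_n$, an independent null $X_i=\varepsilon_i$;
\item otherwise, a correlated null $X_i=\sqrt\gamma Z+\sigma\varepsilon_i$.
\end{itemize}
Under both mixtures $n_1/n^\theta\to1/2$ in probability. So, with high probability, the conditional law of $X$ given the types and the means belongs to $\mathcal P_n(\gamma,\theta)$. An asymptotic bound on a probability that holds along every sequence of models holds uniformly over the class, and hence under both mixtures.

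\medskip\noindent\textit{The mixtures are indistinguishable.}
Given $Z=z$, the observations are i.i.d. Their densities under $\Pp_0$ and $\Pp_1$ are
\[
f_0=(1-\pi_n)\phi_z+\pi_ng,\qquad f_1=f_0+q_n(\phi-\phi_z).
\]
Here $\phi_z$ is the $N(\sqrt\gamma z,\sigma^2)$ density and $g(x)=\{\Phi(x+2u)-\Phi(x-2u)\}/(4u)$. Since $f_0\ge\phi_z/2$,
\[
n\int\frac{(f_1-f_0)^2}{f_0}\le n^{2\nu-1}\Bigl(2+\int\frac{\phi^2}{f_0}\Bigr).
\]
For $|x|>2u$ we have $g(x)\ge\phi(x)/(4u)$. This range contributes at most $8u\bPhi(2u)/\pi_n=o(1)$ to the last integral.

For $|x|\le2u$ we have $g(x)\ge1/(12u)$. Because $2\sigma^2<1$,
\[
f_0\ge(\phi_z/2)^{2\sigma^2}(\pi_ng)^{1-2\sigma^2}.
\]
For fixed $z$, we have $\phi^2/\phi_z^{2\sigma^2}=e^{O(u)}=n^{o(1)}$ on this range. Altogether,
\[
n\int\frac{(f_1-f_0)^2}{f_0}\le o(1)+n^{2\nu-1+(1-\theta)(1-2\sigma^2)+o(1)}
=o(1)+n^{-\theta(1-2\sigma^2)/2+o(1)}\longrightarrow0 .
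\]
The chi-square divergence between the two product laws therefore tends to zero for each $z$, and so does their total variation distance. Integrating over $z$ by dominated convergence,
\begin{equation}\label{tv}
d_{\rm TV}\bigl(\Pp_0(X\in\cdot),\,\Pp_1(X\in\cdot)\bigr)\longrightarrow0 .
\end{equation}

\medskip\noindent\textit{Part (i).}
Under $\Pp_1$, the number of independent nulls with $|X_i|>ru$ is binomial with mean $n^{\nu-r^2+o(1)}$. It exceeds $L$ with high probability. By assumption $\Pp_1(V>L)\to0$, so $\Pp_1(\hat t\ge ru)\to1$. By \eqref{tv}, also $\Pp_0(\hat t\ge ru)\to1$.

Under $\Pp_0$ we have $M_0=\{\sigma+o_{\Pp}(1)\}u$, so $\Pp_0(V\ge1)\to0$. Choosing suitable types and means for each $n$ gives a sequence in $\mathcal P_n(\gamma,\theta)$ along which the FWER tends to zero.

\medskip\noindent\textit{Part (ii).}
Put $\chi=(\nu-r^2)/2$, so that $0<2\chi<\theta$. Let $E_n$ be the event that the procedure rejects at least $n^{\theta-\chi}$ hypotheses with $|X_i|\le ru$.

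Under $\Pp_1$, condition on $X$, on $Z$ and on the randomization. The types are then independent. An index with $|X_i|\le ru$ is a true null with conditional probability at least
\[
\frac{q_n\phi(X_i)}{q_n\phi(X_i)+\pi_ng(X_i)}\ge\tfrac12n^{2\chi-\theta},
\]
where we used $g\le1/(4u)$. On $E_n$, a false rejection therefore occurs with conditional probability at least $1-\exp(-n^\chi/2)$. FWER control forces $\Pp_1(E_n)\le\alpha+o(1)$, and \eqref{tv} gives $\Pp_0(E_n)\le\alpha+o(1)$.

Now work under $\Pp_0$, and put $r'=(\sigma+r)/2$. Since $\theta\le\sigma^2$, a union bound gives $c_\Sigma\le(\sigma+o(1))u$ whenever $n_1\le n^\theta$. The proportion of false nulls with $r'u\le|X_i|\le ru$ tends in probability to $(r-r')/2$. Outside $E_n$, the procedure rejects only $o(n^\theta)$ of them.

Take $c>0$ smaller than both $(r-r')/2$ and $r'/\sigma-1$. The event described in (ii) then has $\Pp_0$-probability at least $1-\alpha-o(1)$. For each $n$, some choice of types and means with $n^\theta/4\le n_1\le n^\theta$ attains this bound, up to a further $o(1)$. This gives the required sequence. \qed

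\end{document}
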